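# Approximating covering integer programs with up to two nonzeroes per column within a factor of 9/5

Claude

*Autonomous unpublished manuscript*

**Abstract**

A covering integer program with at most two nonzeroes in each column can be approximated within $2+\varepsilon$ by solving each constraint on its own. We give a deterministic polynomial time $9/5$-approximation algorithm, for arbitrary nonnegative coefficients, costs and upper bounds. The ratio improves to $1.71$ when the rows split into two classes so that no column has two nonzeroes in one class.

*Keywords:* Covering integer programs; Column-sparse matrices; Edge cover; Knapsack; Approximation algorithms

## 1. Introduction

The subject of this paper is the integer program on $m$ variables and $n$ constraints

$$\text{(CIP2)}\qquad \begin{aligned}&\text{Min} && \mathbf{cx}\\ &\text{s.t.} && \mathbf{Ax}\geqslant \mathbf b\\ &&& 0\leqslant \mathbf x\leqslant \mathbf d,\quad \mathbf x \text{ integer},\end{aligned}$$

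where $\mathbf A,\mathbf b,\mathbf c$ are nonnegative and rational, and no column of $\mathbf A$ has more than two nonzeroes. The upper bounds are integer or infinite. All numbers are written in binary. We call an instance *bipartite* if its rows split into two classes so that each column has at most one nonzero in each class.

Hochbaum [13] reduced linear programs with two nonzeroes per column to generalized flow. Her transformation is the column analogue of one that gives 2-approximations for integer programs with two nonzeroes per *row* [14], and she suggested that a suitable rounding might give the factor 2 for columns as well. We ask whether the analogy extends to the best possible factor.

For covering programs with two nonzeroes per row, the factor 2 is attainable in polynomial time [18]. It is best possible under the Unique Games Conjecture, since vertex cover is a special case [15].

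For CIP2 the factor $2+\varepsilon$ has a short proof. Each row is a knapsack problem and can be solved within $1+\varepsilon$. The componentwise maximum of these solutions is feasible. The optimal values of the rows add up to at most twice the optimum, because a column is charged to at most two rows.

To our knowledge no ratio below 2 was known for CIP2, even on bipartite instances. The usual relaxation cannot supply one: with all knapsack cover inequalities added, its integrality gap approaches 2 on a single row [3]. Our main result is the following.

**Theorem 1.1.** *There is a deterministic polynomial time $9/5$-approximation algorithm for CIP2. For bipartite instances there is a deterministic polynomial time $1.71$-approximation algorithm.*

The solutions are integer and satisfy all constraints and upper bounds. Thus, under the Unique Games Conjecture and unless P = NP, covering with two nonzeroes per column admits a strictly better ratio than covering with two nonzeroes per row. The running time is a polynomial of very high degree, and we do not claim that the constants are best possible.

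To beat the factor 2, a row must profit from columns that other rows have paid for. We call such columns *gifts*. The difficulty is that the gifts to a row come from different neighbors and need not belong to any one good solution of that row. Their value is also not submodular: two gifts may together replace an expensive column that neither replaces alone.

We give a row two ways to use its gifts. It may keep one gift and choose a new solution around it, which works well when the cost of a solution is concentrated on few neighbors. Or it may fix a solution in advance and pool the sizes of all gifts to displace parts of it, which works well when the cost is spread out. Both savings are bounded in terms of the same quantity, the number of neighbors on which a solution spends at least a given amount. The two bounds can therefore be combined.

Earlier work is reviewed next. Section 2 gives the relaxation and the rounding procedure, and Section 3 analyzes the two rules for a single row. Theorem 1.1 is proved in Section 4. Section 5 shows that the factor 2 cannot be beaten if the rows are replaced by arbitrary covering requirements.

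### 1.1. Related results

When all nonzeroes equal 1, CIP2 is a matching problem and is solvable in polynomial time [8]. With general coefficients, Pritchard and Chakrabarty [18] showed that a ratio below $17/16$ is NP-hard to attain.

For covering programs with $k$ nonzeroes per column, Kolliopoulos and Young [16] obtained the ratio $O(\log k)$. Following Chen et al. [6], Chekuri and Quanrud [5] improved it to $\ln k+\ln\ln k+O(1)$. These bounds are relative to the knapsack cover relaxation. The guarantee of Dobson's greedy algorithm [7] grows with the size of the entries.

Two recent papers are close to ours in method. Chandrasekaran and Kalathur [4] obtain ratios below 2 for flexible edge cover in simple graphs. They round a relaxation at a subset of the nodes and then repair the other nodes. Goemans and Pan [11] study demand matching, the packing problem in which the two nonzeroes of a column are equal. They break the factor 3 using a relaxation that intersects the knapsack polytopes of the nodes. For min-power edge multicover, by contrast, the factor 2 is tight under the Unique Games Conjecture [1].

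Several tools used here are standard. Configuration relaxations solved by approximate separation appear in [9]. Lemma 2.1 adapts the enumeration of Frieze and Clarke [10]. The product estimate in Lemma 3.2 is the one behind the correlation gap bounds in [2]. Our pair of rules is suggested by the classical choice, for the knapsack problem, between the greedy solution and a single item.

## 2. Relaxation and rounding algorithm

We assume that the instance is feasible, that $\mathbf A$ has no zero row or column, and that the costs are integers. If the columns of cost zero suffice there is nothing to do, so we also assume $\mathrm{OPT}\geqslant 1$.

We may take all variables to be binary. First lower each $d_e$ to at most the largest value of $\lceil b_v/a_{ve}\rceil$ over the nonzeroes of column $e$, and delete the column if $d_e=0$. With $s=\lfloor\log_2 d_e\rfloor$, replace the column and its cost by their multiples by
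$$1,\ 2,\ \dots,\ 2^{s-1},\ d_e-2^s+1 .$$
The subset sums of these multipliers are exactly $0,\dots,d_e$. Rows left without nonzeroes are deleted. Next, give each column that has only one nonzero a second entry 1, in a new row with right-hand side 0. These steps preserve the optimum and bipartiteness.

The instance is now a multigraph with a node for each row and an edge for each column. An edge $e$ has a cost $c_e$ and a positive size $a_{ve}$ at each endpoint $v$. For an edge set $F$, let $c(F)$ be its cost and $a_v(F)$ its total size at $v$. The set $F$ *covers* $v$ if $a_v(F)\geqslant b_v$. We seek a cheapest set that covers every node.

Throughout, $\varepsilon=10^{-4}$ and $N=10^4$.

### 2.1. Bundling parallel columns

Let $E_{uv}$ be the set of edges joining $u$ and $v$. In our relaxation, $u$ and $v$ must agree on which subsets of $E_{uv}$ are used. Polynomially many subsets suffice.

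**Lemma 2.1.** *For each adjacent pair $u,v$ one can construct in polynomial time a family $\mathcal B_{uv}$ of subsets of $E_{uv}$, including the empty set, with the following property. For every $O\subseteq E_{uv}$ there is $B\in\mathcal B_{uv}$ with*
$$a_u(B)\geqslant a_u(O),\qquad a_v(B)\geqslant a_v(O),\qquad c(B)\leqslant(1+\varepsilon)c(O).$$

**Proof.** Let $\ell=2/\varepsilon$, and include every set of at most $\ell$ edges. For each set $H$ of exactly $\ell$ edges, let $F_H$ consist of the edges of $E_{uv}\setminus H$ that cost no more than the cheapest edge of $H$. Number the edges $e=1,2,\dots$, let $\eta>0$ be infinitesimal, and consider
$$\begin{aligned}&\text{Min} && \sum_{e\in F_H}(c_e+\eta^e)y_e\\ &\text{s.t.} && \sum_{e\in F_H}a_{we}y_e-s_w=\alpha_w,\quad w=u,v,\\ &&& 0\leqslant \mathbf y\leqslant 1,\quad s_u,s_v\geqslant0 .\end{aligned}$$
A basis consists of two columns, and its reduced costs do not depend on $\alpha$. The reduced cost of a nonbasic edge $e$ is nonzero, since it contains the term $\eta^e$. For each basis, add to the family the set consisting of $H$, the basic edges, and the nonbasic edges of negative reduced cost. This gives $O(|E_{uv}|^{\ell+2})$ sets in all.

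Let $|O|>\ell$. Take for $H$ the $\ell$ costliest edges of $O$, and put $\alpha_w=a_w(O\setminus H)$. The incidence vector of $O\setminus H$ is feasible. Hence there is an optimal basis, and its solution $\mathbf y^*$ has $\mathbf{cy}^*\leqslant c(O\setminus H)$.

A nonbasic edge has $y_e^*=1$ exactly when its reduced cost is negative. So the set $B$ of this basis is obtained from $\mathbf y^*$ by raising at most two variables to 1 and adding $H$. The size inequalities follow, and
$$c(B)\leqslant c(O)+2c(H)/\ell\leqslant(1+\varepsilon)c(O).\qquad\square$$

We call the members of $\mathcal B_{uv}$ *bundles*. Bundles of different pairs are regarded as distinct, even when empty.

### 2.2. The relaxation

**Definition 1.** A *configuration* of a node $v$ is a choice of one bundle $Z_u\in\mathcal B_{uv}$ for each neighbor $u$, such that $Z=\bigcup_u Z_u$ covers $v$.

The relaxation chooses for each node $v$ a probability distribution $\mu_v$ on its configurations. For $B\in\mathcal B_{uv}$ write $p_v(B)=\sum_{Z:\,Z_u=B}\mu_v(Z)$.

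$$\text{(CL)}\qquad\begin{aligned}&\text{Min} && \sum_B c(B)z_B\\ &\text{s.t.} && \sum_Z\mu_v(Z)=1 && \text{for each node } v,\\ &&& p_v(B)\leqslant z_B && \text{for each node $v$ and bundle $B$ at } v,\\ &&& \mu,\mathbf z\geqslant0 .\end{aligned}$$

**Lemma 2.2.** *One can find in polynomial time a feasible solution of CL of value $\Lambda\leqslant(1+\varepsilon)^3\,\mathrm{OPT}$ in which each $\mu_v$ has support of polynomial size.*

**Proof.** Apply Lemma 2.1 to the intersections of an optimal edge set with the sets $E_{uv}$. This shows that the optimum of CL is at most $(1+\varepsilon)\mathrm{OPT}$.

The dual of CL maximizes $\sum_v\pi_v$ subject to $\mathbf w\geqslant 0$,
$$w_{uB}+w_{vB}\leqslant c(B)\quad\text{for } B\in\mathcal B_{uv},$$
and
$$\pi_v\leqslant\sum_u w_{v,Z_u}\quad\text{for each configuration $Z$ of } v .$$
Finding a configuration of least $\mathbf w$-price is a multiple-choice knapsack problem, which can be solved within $1+\varepsilon$ by the usual method [17]. One guesses the largest price used, discards dearer bundles, and rounds prices up to multiples of $\varepsilon/\nu$ times the guess, where $\nu$ is the number of neighbors. Dynamic programming then finds the largest size for each total price.

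For a target $T$, run the ellipsoid method [12] on the dual constraints together with $\sum_v\pi_v\geqslant T$, separating with this approximation. If at some point no violated constraint is found, then $(\pi/(1+\varepsilon),\mathbf w)$ is dual feasible, so $T\leqslant(1+\varepsilon)^2\mathrm{OPT}$. Otherwise polynomially many configurations certify that the target is unattainable. By duality, CL restricted to these configurations has a solution of value less than $T$.

Try $T=1,\ 1+\varepsilon,\ (1+\varepsilon)^2,\dots$ until the second outcome occurs. This takes polynomially many trials and ends with $T\leqslant(1+\varepsilon)^3\mathrm{OPT}$. $\square$

Fix this solution and put
$$L_v=\sum_{B\text{ at }v}c(B)z_B,\qquad M_v=\mathbb E_{Z\sim\mu_v}\,c(Z).$$
Then $M_v\leqslant L_v$ and $\sum_vL_v=2\Lambda$.

### 2.3. The rounding procedure

The procedure has a parameter $\theta\in(0,1)$ that is a multiple of $1/N$. Its output is the union of all edges bought.

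*Step 1.* Independently of the other nodes, each node $v$ draws a time $t_v$ uniformly from $\{0,1/N,\dots,(N-1)/N\}$. Independently of its time, it draws a configuration $Z^v\sim\mu_v$. Given $Z^v$, it draws a bundle $R_{vu}\in\mathcal B_{uv}$ independently for each neighbor $u$, in such a way that
$$\Pr[R_{vu}=B]=p_u(B),\qquad \Pr[R_{vu}=Z^v_u=B]=\min\{p_u(B),p_v(B)\}.$$
This is the usual maximal coupling. The bundle $R_{vu}$ has the distribution that $u$ wants, and it agrees with the choice of $v$ as often as possible.

*Step 2.* A node $v$ is *early* if $t_v<\theta$, and *late* otherwise. A node $u$ *serves* its neighbor $v$ if $u$ is early and $t_u<t_v$. A neighbor $u$ is *open* at $v$ if $v$ is late or $u$ serves $v$, and *closed* at $v$ otherwise. Each node $v$ buys $Z_u^v\cup R_{vu}$ for every neighbor $u$ that is closed at $v$.

If $u$ serves $v$, then $v$ is closed at $u$, so $R_{uv}$ has been bought. This bundle is the *gift* from $u$ to $v$.

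*Step 3.* Each node buys enough further edges to be covered, using one of the two rules of Section 3. Early nodes always use the pooling rule.

The coupling gives the following bound on the cost of a configuration together with all the additional bundles:
$$M_v+\sum_u\mathbb E\big[c(R_{vu})\,\mathbf 1\{R_{vu}\neq Z^v_u\}\big]=\sum_u\sum_{B\in\mathcal B_{uv}}c(B)\max\{p_u(B),p_v(B)\}\leqslant L_v. \tag{1}$$

## 3. Two rules for completing a row

In this section we fix a node and its time, and omit the node from the notation. Its neighbors are indexed by $j$ and behave independently of one another.

Each neighbor is open with probability $r$ and serves with probability $q$, and a serving neighbor is always open. Let $R_j$ be the gift from $j$, with $R_j=\emptyset$ if $j$ does not serve, and let $R=\bigcup_jR_j$. Given that $j$ serves, $R_j$ is distributed as $T_j$ for $T\sim\mu$. For a late node $(r,q)=(1,\theta)$, and for an early node with time $t$ we have $(r,q)=(t,t)$.

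For a configuration $Z$ and a level $\sigma>0$ define
$$k_Z(\sigma)=|\{j: c(Z_j)\geqslant\sigma\}|,\qquad\text{so that}\qquad \int_0^\infty k_Z(\sigma)\,d\sigma=c(Z). \tag{2}$$
We write $\gamma(q)=1-e^{-q}$ and $x^+=\max\{x,0\}$.

### 3.1. The single gift rule

For a bundle $B$, let $\psi(B)$ be the minimum of $c(Z\setminus B)$ over the configurations $Z$ in the support of $\mu$. The *single gift rule* chooses $j$ to minimize $\psi(R_j)$ and buys the corresponding set $Z\setminus R_j$. Together with $R_j$ this covers the node, at cost
$$S=\min_j\psi(R_j).$$

**Lemma 3.1.** *The single gift rule satisfies*
$$\mathbb E\,S\leqslant M-\mathbb E_{Z\sim\mu}\int_0^\infty\big(1-e^{-qk_Z(\sigma)}\big)\,d\sigma .$$

**Proof.** Let $C$ be the least cost of a configuration in the support of $\mu$. Then $S\leqslant C$. Fix $0\leqslant y<C$. Since $\psi(Z_j)\leqslant c(Z)-c(Z_j)$ for each $Z$ in the support,
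$$\Pr[\psi(R_j)\leqslant y]\geqslant q\Pr_{Z\sim\mu}[c(Z_j)\geqslant c(Z)-y].$$
By independence, the inequality $1-x\leqslant e^{-x}$, and Jensen's inequality,
$$\Pr[S>y]\leqslant\exp\big(-q\,\mathbb E_Z\,k_Z(c(Z)-y)\big)\leqslant\mathbb E_Z\,e^{-qk_Z(c(Z)-y)} .$$
Integrate over $0\leqslant y<C$. For each $Z$, enlarge the range to $0\leqslant y<c(Z)$ and substitute $\sigma=c(Z)-y$. This gives
$$\mathbb E\,S\leqslant\mathbb E_Z\int_0^{c(Z)}e^{-qk_Z(\sigma)}\,d\sigma .$$
As $k_Z(\sigma)=0$ for $\sigma>c(Z)$, this is the stated bound. $\square$

### 3.2. The pooling rule

The *pooling rule* starts from the configuration $Z$ that the node drew in Step 1. This configuration is independent of the neighbors, so we regard it as fixed. Let $Z^\circ$ be the union of its bundles at open neighbors. The rule selects a set $D\subseteq Z^\circ$ to omit and buys $Z^\circ\setminus D$. The bundles of $Z$ at closed neighbors were bought in Step 2.

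Let $\tau$ be the $\lceil 1/(r\gamma(q))\rceil$-th largest of the numbers $c(Z_j)$. If there are too few neighbors, or if $q=0$, let $\tau=0$. With this choice,
$$\int_0^\tau\big(r\gamma(q)k_Z(\sigma)-1\big)\,d\sigma=\int_0^\infty\big(r\gamma(q)k_Z(\sigma)-1\big)^+d\sigma. \tag{3}$$

Truncate the costs to $\bar c_e=\min\{c_e,\tau\}$. Number the edges of $Z$ as $1,\dots,h$ in nonincreasing order of $\rho_i=\bar c_i/a_i$, and put $\rho_{h+1}=0$. Let $s=a(Z)-b\geqslant0$.

Start with a budget of $s+a(R\setminus Z)$. Scan the edges in order and assign to each a number $\xi_i\in[0,1]$:

1. If $i\notin Z^\circ$, set $\xi_i=0$.
2. If $i\in R$, set $\xi_i=1$ and leave the budget unchanged.
3. Otherwise take the largest $\xi_i\leqslant1$ for which $a_i\xi_i$ is within the remaining budget, and deduct this amount.

The first two cases are disjoint, because gifts come only from open neighbors. Finally set $D=\{i:\xi_i=1\}$.

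**Lemma 3.2.** *The set $(Z\setminus D)\cup R$ covers the node. Moreover $c(D)\geqslant G$ for the random variable $G$ defined in (6) below, and*
$$\mathbb E\,G\geqslant\int_0^\infty\big(r\gamma(q)k_Z(\sigma)-1\big)^+d\sigma .$$

**Proof.** The budget ensures that $a(D\setminus R)\leqslant s+a(R\setminus Z)$. Therefore
$$a\big((Z\setminus D)\cup R\big)=a(Z)-a(D\setminus R)+a(R\setminus Z)\geqslant b .$$

At most one $\xi_i$ is fractional, and its truncated cost is at most $\tau$. Summation by parts then gives
$$c(D)\geqslant-\tau+\sum_{i=1}^h\bar c_i\xi_i=-\tau+\sum_{i=1}^h(\rho_i-\rho_{i+1})\sum_{l\leqslant i}a_l\xi_l. \tag{4}$$

Let $P_i=\{1,\dots,i\}$. For a set $F$ of edges at the node, define the additive function
$$g_i(F)=a(F\setminus Z)+a(F\cap P_i).$$
The scan spends the budget on $P_i$ before any later edge. Hence
$$\sum_{l\leqslant i}a_l\xi_l=\min\{a(P_i\cap Z^\circ),\ s+g_i(R)\}\geqslant a(P_i\cap Z^\circ)\min\Big\{1,\frac{s+g_i(R)}{a(P_i)}\Big\}. \tag{5}$$

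Put $\Delta_i=a(P_i)-s$. Define $y_i(F)=\min\{1,g_i(F)/\Delta_i\}$ if $\Delta_i>0$, and $y_i(F)=1$ otherwise. Since $s\geqslant0$, the last minimum in (5) is at least $y_i(R)$. By additivity of $g_i$,
$$y_i(R)=\min\Big\{1,\sum_jy_i(R_j)\Big\}\geqslant1-\prod_j\big(1-y_i(R_j)\big).$$
Substituting in (4) shows that $c(D)\geqslant G$, where
$$G=-\tau+\sum_{i=1}^h(\rho_i-\rho_{i+1})\sum_{j}a(P_i\cap Z_j)\,\mathbf 1\{j\text{ open}\}\Big(1-\prod_{j'}\big(1-y_i(R_{j'})\big)\Big). \tag{6}$$

It remains to bound $\mathbb E\,G$. Every configuration $T$ covers the node, so
$$g_i(T)=a(T)-a\big(T\cap(Z\setminus P_i)\big)\geqslant b-a(Z\setminus P_i)=\Delta_i .$$
It follows that $\sum_{j'}y_i(T_{j'})\geqslant1$ for every $T$.

If $q=0$, then $\tau=0$ and $G=0$, as required. Otherwise condition on one neighbor $j$ being open. The neighbors remain independent, and each still serves with probability at least $q$, since $j$ now serves with probability $q/r$. Thus
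$$\mathbb E\Big[\prod_{j'}\big(1-y_i(R_{j'})\big)\ \Big|\ j\text{ open}\Big]\leqslant\exp\Big(-q\,\mathbb E_{T\sim\mu}\sum_{j'}y_i(T_{j'})\Big)\leqslant e^{-q}.$$
Each neighbor is open with probability $r$, so
$$\mathbb E\,G\geqslant-\tau+r\gamma(q)\sum_i(\rho_i-\rho_{i+1})a(P_i)=-\tau+r\gamma(q)\,\bar c(Z).$$
Finally,
$$\bar c(Z)\geqslant\sum_j\min\{c(Z_j),\tau\}=\int_0^\tau k_Z(\sigma)\,d\sigma,$$
and (3) completes the proof. $\square$

## 4. Two approximation results

We first obtain the two ratios of Theorem 1.1 in expectation, and then remove the randomness.

We charge a node that uses the single gift rule the amount $\Phi_v=S$. Such a node is late and buys nothing in Step 2. We charge a node that uses the pooling rule the amount
$$\Phi_v=c(Z^v)-G+X_v,\qquad X_v=\sum_{u\text{ closed at }v}c(R_{vu})\,\mathbf 1\{R_{vu}\ne Z^v_u\}.$$
Note that $X_v=0$ for a late node. For every outcome of the random choices, the output is feasible and costs at most $\Phi=\sum_v\Phi_v$.

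### 4.1. The ratio 9/5 for CIP2

We make two runs of the procedure and return the cheaper output:

1. $\theta=0.4$, with late nodes using the single gift rule.
2. $\theta=0.8$, with late nodes using the pooling rule.

A neighbor $u$ is closed at $v$ only if $t_u\geqslant t_v$, which has probability less than $0.51$. The times are independent of the bundles. So by (1),
$$\mathbb E\,X_v\leqslant0.51\,(L_v-M_v).$$
Apply Lemmas 3.1 and 3.2 and average over $t_v$ and $Z^v$. In run $i$ this gives
$$\mathbb E\,\Phi_v\leqslant M_v-\mathbb E_{Z\sim\mu_v}\int_0^\infty f_i\big(k_Z(\sigma)\big)\,d\sigma+0.51\,(L_v-M_v), \tag{7}$$
where, with the sums taken over the possible times,
$$f_1(k)=0.6\,(1-e^{-0.4k})+\frac1N\sum_{t<0.4}\big(t\gamma(t)k-1\big)^+,$$
$$f_2(k)=0.2\,\big(\gamma(0.8)k-1\big)^++\frac1N\sum_{t<0.8}\big(t\gamma(t)k-1\big)^+ .$$

**Lemma 4.1.** *For every integer $k\geqslant0$,*
$$\tfrac7{12}f_1(k)+\tfrac5{12}f_2(k)\geqslant0.10045\,k .$$

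**Proof.** On $[0,0.8]$ the function $t\mapsto(t\gamma(t)k-1)^+$ is nondecreasing and at most $k/2$. Each of the two Riemann sums therefore falls short of its integral by at most $k/(2N)$. So twice the left-hand side is at least $U(k)+W(k)-k/N$, where
$$U(k)=0.7\,(1-e^{-0.4k}),$$
$$W(k)=\tfrac16\big(\gamma(0.8)k-1\big)^++2\int_0^{0.4}\big(t\gamma(t)k-1\big)^+dt+\tfrac56\int_{0.4}^{0.8}\big(t\gamma(t)k-1\big)^+dt .$$
It suffices to show that $U(k)+W(k)\geqslant0.201k$ for $k\geqslant1$.

We have $\gamma(0.8)>0.5506$. An antiderivative of $t\gamma(t)$ is $t^2/2+(1+t)e^{-t}$. The integrals of $t\gamma(t)$ over $[0.6,0.8]$, $[0.4,0.8]$ and $[0.3,0.4]$ thus exceed $0.0706$, $0.1103$ and $0.0103$, respectively.

Restrict the integrals in $W$ to $t\geqslant t_0$ and use $x^+\geqslant x$. The choices $t_0=0.8,\ 0.6,\ 0.4,\ 0.3$ show that $W(k)$ is at least each of
$$\text{(a) } 0.09176k-\tfrac16,\qquad \text{(b) } 0.1505k-\tfrac13,\qquad \text{(c) } 0.1836k-\tfrac12,\qquad \text{(d) } 0.2042k-0.7 .$$
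These bounds give the following table.

| $k$ | $U(k)\geqslant$ | $W(k)\geqslant$ | Bound used | $0.201k$ |
|---|---|---|---|---|
| 1 | 0.2307 | 0 | $W\geqslant0$ | 0.201 |
| 2 | 0.3854 | 0.0168 | (a) | 0.402 |
| 3 | 0.4891 | 0.1181 | (b) | 0.603 |
| 4 | 0.5586 | 0.2686 | (b) | 0.804 |
| 5 | 0.6052 | 0.4180 | (c) | 1.005 |
| 8 | 0.6714 | 0.9688 | (c) | 1.608 |

The cases $k=6,7$ follow from the last two lines, since $U$ is concave and (c) is affine. For $k\geqslant9$ we have $U(k)\geqslant0.68$, and (d) gives
$$U(k)+W(k)\geqslant0.2042k-0.02\geqslant0.201k .\qquad\square$$

Average (7) over the two runs with weights $7/12$ and $5/12$. By Lemma 4.1 and (2), the result is at most
$$0.89955\,M_v+0.51\,(L_v-M_v)\leqslant0.89955\,L_v .$$
Now sum over the nodes. In at least one of the two runs,
$$\mathbb E\,\Phi\leqslant1.7991\,\Lambda\leqslant1.7991\,(1+\varepsilon)^3\,\mathrm{OPT}<\tfrac95\,\mathrm{OPT}.$$

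### 4.2. The ratio 1.71 for bipartite CIP2

Let $V_1,V_2$ be the two classes of nodes. No times are needed. Every node of $V_1$ treats all its neighbors as closed and serves all of them. By (1) its expected charge $\mathbb E[c(Z^v)+X_v]$ is at most $L_v$. Every node of $V_2$ treats all its neighbors as open, so Section 3 applies to it with $r=q=1$.

We again make two runs, with the nodes of $V_2$ using the single gift rule in one and the pooling rule in the other. For every integer $k\geqslant0$,
$$0.54\,(1-e^{-k})+0.46\,\big(\gamma(1)k-1\big)^+\geqslant0.2907\,k .$$
Indeed, for $k=1$ the first term exceeds $0.34$. For $k\geqslant2$ it exceeds $0.46$, so the left-hand side is at least $0.46\,\gamma(1)k\geqslant0.2907k$.

Give the runs weights $0.54$ and $0.46$. By Lemmas 3.1 and 3.2 and (2), the weighted expected charge of $v\in V_2$ is at most $0.7093\,M_v\leqslant0.7093\,L_v$. Each bundle has one end in each class, so
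$$\sum_{v\in V_1}L_v=\sum_{v\in V_2}L_v=\Lambda .$$
Hence in at least one run,
$$\mathbb E\,\Phi\leqslant1.7093\,\Lambda\leqslant 1.7093\,(1+\varepsilon)^3\,\mathrm{OPT}<1.71\,\mathrm{OPT}.$$

### 4.3. Removing the randomness

We apply the method of conditional expectations to $\Phi$ in each run. Fix the times one at a time, then the configurations $Z^v$, and then the bundles $R_{vu}$. Each variable has polynomially many possible values. At every stage, the variables drawn by different nodes remain independent.

We must check that the conditional expectation of $\Phi_v$ can be computed in polynomial time. Enumerate the values of $t_v$ and $Z^v$. Each term of $X_v$ then depends only on one time $t_u$ and one bundle $R_{vu}$.

By (6), $G$ is a sum of polynomially many products over the neighbors $u$, in which the factor for $u$ depends only on $(t_u,R_{uv})$. The same is true of $S$, because
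$$S=\int_0^\infty\prod_j\mathbf 1\{\psi(R_j)>y\}\,dy$$
and $\psi$ takes polynomially many values. By independence, the conditional expectation of each product is the product of the conditional expectations of its factors.

All these quantities are rational numbers of polynomial size. The function $\gamma$ enters the algorithm only through the integers $\lceil1/(r\gamma(q))\rceil$, which form a fixed finite list.

We can thus fix each variable without increasing the conditional expectation of $\Phi$. The final outcome is a feasible solution of cost at most $\mathbb E\,\Phi$. This completes the proof of Theorem 1.1. $\square$

## 5. Arbitrary covering requirements

The factor 2 argument of the introduction uses only two facts: each edge has two ends, and the problem of each node is tractable. These facts alone cannot give a better ratio, so the additivity used in Lemma 3.2 matters.

**Proposition 5.1.** *Suppose each node of a bipartite multigraph is given an explicit list of sets of incident edges, and a solution must contain one set from every list. For every $\eta>0$ it is NP-hard to approximate the least number of edges in a solution within a factor smaller than $2-\eta$.*

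**Proof.** We reduce from label cover. An instance is a bipartite graph with $K$ edges and, for each edge $uv$, a map $\pi_{uv}$ from the labels of the left node $u$ to those of the right node $v$. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. For every $\eta>0$ it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most $\eta K$ can. This is the standard consequence of the PCP theorem and parallel repetition [19].

Replace $uv$ by parallel edges $(uv,\beta)$, one for each label $\beta$ of $v$. For each label $\beta$, a right node $v$ lists the set of edges $(uv,\beta)$ over all its neighbors $u$. For each label $\alpha$, a left node $u$ lists the set of edges $(uv,\pi_{uv}(\alpha))$ over all its neighbors $v$.

A choice of one set per node is a labeling. If it satisfies $K'$ edges, the union of the chosen sets has $2K-K'$ elements. The optimum is therefore $K$ in the first case and at least $(2-\eta)K$ in the second. $\square$

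For CIP2 itself, unless P = NP, the best ratio attainable in polynomial time lies between $17/16$ and $9/5$. Its exact value remains open.
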